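# A CONTRACTION PROOF OF DUALITY IN CONSTRAINED MEAN-VARIANCE PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence and duality theorem of Labbé and Heunis for constrained mean-variance portfolio selection. As in their work, the filtration is Brownian, the market coefficients are random and bounded, and the volatility is uniformly nondegenerate. Portfolios are square integrable and take values in a closed, convex set containing the origin, and the target for the expected terminal wealth is interior to the attainable range. We write the duality gap as a sum of two nonnegative terms. Martingale representation makes the first term vanish, and the fixed point of a contraction makes the second vanish. This produces the primal and dual solutions together. The Lagrange multiplier is then found by minimizing a function of one real variable.

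*Keywords:* Mean-variance portfolio selection; convex duality; contraction mapping

*2020 Mathematics Subject Classification:* Primary 93E20; 91G10; 49N15

## 1. Introduction

An investor who trades a bond and $N$ stocks over a finite horizon wishes to minimize the variance of terminal wealth. The expected terminal wealth is prescribed, and the vector of dollar holdings must stay in a closed, convex set containing the origin. Labbé and Heunis [7] solved this problem for a Brownian market with bounded random coefficients and uniformly nondegenerate volatility, when the target is interior to the attainable range. Their main theorem [7, Propositions 5.6 and 6.1] allows a more general quadratic loss. It states that a dual problem has a solution, that there is no duality gap, and that the dual solution determines an optimal portfolio through an explicit formula. We prove all of this, with uniqueness, under the same hypotheses. We do not treat the utility maximization problem of [7, Section 7].

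The proofs known to us solve one of the two optimization problems first and then work toward the other. In [7] the dual problem is solved by weak compactness. Most of the effort then goes into showing that the resulting portfolio is square integrable, obeys the constraint, and is financed by the given initial wealth. Czichowsky and Schweizer [3] (see also [4, Section 2]) begin on the primal side. In a far more general semimartingale model they prove that the set of constrained terminal gains is closed in $L^2$, and deduce existence and duality from this. Li and Zheng [8] show that the adjoint process of an optimal portfolio satisfies a pointwise variational inequality and solves the dual problem. For existence they appeal to the method of [7] or to [3] (see [8, Remarks 2 and 4]). More recently, Zhang and Li [12] have described optimality by an adjoint equation and a projection onto the constraint set. They allow degenerate volatility and add a quadratic penalty on the portfolio.

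Here neither problem is solved first. To each portfolio we attach the dual process that satisfies the terminal optimality relation. The one remaining relation then says that the portfolio is a fixed point of a map built from the Euclidean projection onto the constraint set. A single application of Itô's formula supplies the estimate that makes this map a contraction. No closedness theorem, weak compactness, measurable selection, or abstract duality theorem is needed.

The ingredients are classical, and our contribution is the way they are combined. The contraction is the one used for variational inequalities by Lions and Stampacchia [9]. It is also the gradient projection step of Goldstein [5], which is used numerically in stochastic control (for example, in [2]). The estimate is the usual one for backward equations [10]; compare [7, Lemma 5.2] and [11, Section 7]. The dual functional is that of [7], which builds on Bismut [1], and the use of the adjoint as dual process is as in [8].

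Sections 2–4 contain the model, two lemmas, and the problem. In Section 5 we solve the problem with a fixed multiplier in place of the expectation constraint, and in Section 6 we choose the multiplier.

## 2. Market model

Fix $T\in(0,\infty)$. Let $W$ be a standard $\mathbb R^N$-valued Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathrm P)$, and let $\{\mathcal F_t\}$ be its augmented filtration. The qualifier 'a.e.' refers to $\mathrm P\otimes\mathrm dt$ on $\Omega\times[0,T]$, and $|\cdot|$ is the Euclidean norm. The bond has interest rate $r$, and the stocks have mean rates of return $b$ and $N\times N$ volatility matrix $\sigma$.

**Condition 2.1.** *The processes $r$, $b$, and $\sigma$ are progressively measurable and uniformly bounded, and $r\ge0$. For some $\kappa>0$ we have $|\sigma^\top(\omega,t)z|^2\ge\kappa|z|^2$ for all $(\omega,t)$ and all $z\in\mathbb R^N$.*

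This condition is in force throughout. It implies that $\sigma^{-1}$ and the market price of risk $\theta:=\sigma^{-1}(b-r\mathbf 1)$ are uniformly bounded. Put

$$
\beta(t):=\exp\Big[-\int_0^t r\,\mathrm ds\Big],\qquad
H(t):=\beta(t)\exp\Big[-\int_0^t\theta^\top\mathrm dW-\frac12\int_0^t|\theta|^2\,\mathrm ds\Big].
\tag{2.1}
$$

Both $\beta$ and $\beta^{-1}$ are uniformly bounded.

Let $L_{22}$ be the Hilbert space of progressively measurable $\mathbb R^N$-valued processes with finite norm $\|\cdot\|$, where the norm comes from the inner product

$$
\langle\pi,\eta\rangle:=\mathrm E\int_0^T\pi^\top\eta\,\mathrm dt .
$$

Fix an initial wealth $x_0\in\mathbb R$. The wealth $X^\pi$ generated by the dollar holdings $\pi\in L_{22}$ solves

$$
\mathrm dX^\pi=\{rX^\pi+\pi^\top\sigma\theta\}\,\mathrm dt+\pi^\top\sigma\,\mathrm dW,\qquad X^\pi(0)=x_0,
\tag{2.2}
$$

so that

$$
X^\pi(t)=\beta^{-1}(t)\Big\{x_0+\int_0^t\beta\,\pi^\top\sigma\,(\theta\,\mathrm ds+\mathrm dW)\Big\}.
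\tag{2.3}
$$

The terminal gain $Z^\pi:=X^\pi(T)-X^0(T)$ is linear in $\pi$. In particular, $X^\pi(T)-X^{\pi'}(T)=Z^{\pi-\pi'}$.

## 3. Square-integrable Itô processes

Let $\mathbb S$ be the set of Itô processes $U$ with $\mathrm dU=\dot U\,\mathrm dt+\Lambda_U^\top\mathrm dW$, where $U(0)\in\mathbb R$, $\mathrm E\int_0^T\dot U^2\,\mathrm dt<\infty$, and $\Lambda_U\in L_{22}$. Doob's inequality gives $\mathrm E[\sup_tU^2(t)]<\infty$. For $U,V\in\mathbb S$,

$$
U(t)V(t)-\int_0^t\{U\dot V+\dot UV+\Lambda_U^\top\Lambda_V\}\,\mathrm ds\quad\text{is a martingale.}
\tag{3.1}
$$

Indeed, it is a local martingale by Itô's formula, and the supremum of its absolute value is integrable by the Cauchy–Schwarz inequality. (This observation is [1, Proposition I-1].)

Let $\mathbb Y$ be the set of *dual processes*

$$
Y(t)=\beta(t)\Big\{y+\int_0^t\beta^{-1}\gamma^\top\mathrm dW\Big\},\qquad(y,\gamma)\in\mathbb R\times L_{22}.
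\tag{3.2}
$$

Then $Y(0)=y$ and $\mathrm dY=-rY\,\mathrm dt+\gamma^\top\mathrm dW$, so we may identify $Y$ with $(y,\gamma)$. Define

$$
\Theta_Y:=-\sigma[\theta Y+\gamma].
$$

By (2.3), (3.2), and Doob's inequality, $X^\pi$ and $Y$ have square-integrable suprema. Hence both belong to $\mathbb S$, and $\Theta_Y\in L_{22}$.

**Lemma 3.1.** (a) *For each square-integrable, $\mathcal F_T$-measurable $\zeta$ there is exactly one $Y\in\mathbb Y$ with $Y(T)=\zeta$.*

(b) *For $\pi\in L_{22}$ and $Y\in\mathbb Y$, the process $X^\pi(t)Y(t)+\int_0^t\pi^\top\Theta_Y\,\mathrm ds$ is a martingale. Consequently,*

$$
x_0Y(0)=\mathrm E[X^\pi(T)Y(T)]+\langle\pi,\Theta_Y\rangle,
\tag{3.3}
$$

$$
\langle\pi,\Theta_Y\rangle=-\mathrm E[Z^\pi Y(T)].
\tag{3.4}
$$

*Proof.* (a) By the martingale representation theorem [6, Theorem 3.4.15], each square-integrable, $\mathcal F_T$-measurable random variable equals $y+\int_0^T\phi^\top\mathrm dW$ for a unique $(y,\phi)\in\mathbb R\times L_{22}$. Apply this to $\beta^{-1}(T)\zeta$ and take $\gamma=\beta\phi$.

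(b) For $U=X^\pi$ and $V=Y$, the integrand in (3.1) is

$$
-rX^\pi Y+(rX^\pi+\pi^\top\sigma\theta)Y+\pi^\top\sigma\gamma=-\pi^\top\Theta_Y .
$$

Taking expectations gives (3.3). Subtracting the case $\pi=0$ of (3.3) gives (3.4). ∎

**Lemma 3.2.** *Let $a$ be a random variable with $0<\inf a\le\sup a<\infty$. There are constants $0<m\le M<\infty$ such that*

$$
m\|\eta\|^2\le\mathrm E[a(Z^\eta)^2]\le M\|\eta\|^2,\qquad\eta\in L_{22}.
\tag{3.5}
$$

*Proof.* The upper bound follows from (2.3), the Cauchy–Schwarz inequality, and the Itô isometry.

For the lower bound put $D:=X^\eta-X^0$, $u:=\sigma^\top\eta$, and $k:=2\sup|\theta|^2$. Then $D(0)=0$ and $\mathrm dD=(rD+u^\top\theta)\,\mathrm dt+u^\top\mathrm dW$. Apply (3.1) to $U=D$ and $V=\mathrm e^{kt}D$. Since $r\ge0$ and $2|Du^\top\theta|\le kD^2+\frac12|u|^2$, we obtain

$$
\mathrm e^{kT}\,\mathrm E[(Z^\eta)^2]
=\mathrm E\int_0^T\mathrm e^{kt}\{(k+2r)D^2+2Du^\top\theta+|u|^2\}\,\mathrm dt
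\ge\frac12\|u\|^2\ge\frac\kappa2\|\eta\|^2 .
$$

Thus $m=\frac12\kappa\,\mathrm e^{-kT}\inf a$ will do. ∎

## 4. The optimization problem

**Condition 4.1.** *The set $K\subset\mathbb R^N$ is closed and convex, and $0\in K$. The random variables $a$, $c_0$, and $c_1$ are $\mathcal F_T$-measurable, $0<\inf a\le\sup a<\infty$, and $c_0$ and $c_1$ are square integrable. Finally, $d\in\mathbb R$.*

Define the admissible set, the loss, and the constraint functional by

$$
\mathcal A:=\{\pi\in L_{22}:\pi(t)\in K\text{ a.e.}\},
$$

$$
J(\pi):=\mathrm E\big[\tfrac12aX^\pi(T)^2+c_0X^\pi(T)\big],\qquad
G(\pi):=\mathrm E[c_1X^\pi(T)]-d .
$$

The problem is to attain the infimum

$$
\hat\vartheta:=\inf\{J(\pi):\pi\in\mathcal A,\ G(\pi)=0\}.
\tag{4.1}
$$

The following condition is needed only in Section 6.

**Condition 4.2.** *The origin is an interior point of $\{G(\pi):\pi\in\mathcal A\}$.*

**Remark 4.1.** Conditions 2.1, 4.1, and 4.2 are the hypotheses of [7, Proposition 6.1]. For $a=2$, $c_0=0$, and $c_1=1$, every $\pi$ with $G(\pi)=0$ satisfies $J(\pi)=\operatorname{var}(X^\pi(T))+d^2$. In that case (4.1) is the mean-variance problem.

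## 5. The partially constrained problem

In this section we assume Condition 4.1 and fix $\mu\in\mathbb R$. With $c_\mu:=c_0+\mu c_1$, we minimize over $\mathcal A$ the Lagrangian

$$
\mathcal L(\mu;\pi):=J(\pi)+\mu G(\pi)=\mathrm E\big[\tfrac12aX^\pi(T)^2+c_\mu X^\pi(T)\big]-\mu d .
$$

### 5.1. The dual problem and optimality relations

Let $\delta(z):=\sup_{v\in K}\{-v^\top z\}$ for $z\in\mathbb R^N$. This function is lower semicontinuous, hence Borel measurable, and takes values in $[0,\infty]$. The dual problem is to minimize over $Y\in\mathbb Y$ the functional

$$
\Psi(\mu;Y):=x_0Y(0)+\mathrm E\Big[\frac{(Y(T)+c_\mu)^2}{2a}\Big]+\mathrm E\int_0^T\delta(\Theta_Y)\,\mathrm dt+\mu d .
\tag{5.1}
$$

As a function of $(y,\gamma)$, this is the functional $\tilde\Psi_1$ of [7, (6.5)]. Write $h(\mu):=\inf_{Y\in\mathbb Y}\Psi(\mu;Y)$.

The next result is the weak duality calculation of [1] and [7, (5.22)], with the remainder kept.

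**Proposition 5.1.** *For $\pi\in\mathcal A$ and $Y\in\mathbb Y$,*

$$
\mathcal L(\mu;\pi)+\Psi(\mu;Y)
=\mathrm E\Big[\frac{(aX^\pi(T)+c_\mu+Y(T))^2}{2a}\Big]
+\mathrm E\int_0^T\{\delta(\Theta_Y)+\pi^\top\Theta_Y\}\,\mathrm dt .
\tag{5.2}
$$

*This quantity is nonnegative, and it is zero if and only if*

$$
Y(T)=-(aX^\pi(T)+c_\mu)\quad\text{a.s.},
\tag{5.3}
$$

$$
\delta(\Theta_Y)+\pi^\top\Theta_Y=0\quad\text{a.e.}
\tag{5.4}
$$

*Proof.* Substitute (3.3) for $x_0Y(0)$ in (5.1), add $\mathcal L(\mu;\pi)$, and complete the square. Only the term containing $\delta$ can be infinite, so the rearrangement is legitimate. The last integrand in (5.2) is nonnegative a.e., because $\pi(t)\in K$ a.e. ∎

### 5.2. Construction of the optimal portfolio

Let $p(z)$ be the point of $K$ nearest to $z\in\mathbb R^N$. We use the elementary facts that $p(0)=0$, that $|p(z)-p(z')|\le|z-z'|$, and that

$$
(z-p(z))^\top(v-p(z))\le0\qquad\text{for all }v\in K.
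\tag{5.5}
$$

**Lemma 5.1.** *There is a pair $(\bar\pi,\bar Y)\in\mathcal A\times\mathbb Y$ satisfying (5.3) and (5.4).*

*Proof.* For $\pi\in L_{22}$, let $Y^\pi\in\mathbb Y$ be the process determined by (5.3) through Lemma 3.1(a). Put $F(\pi):=\Theta_{Y^\pi}\in L_{22}$. By (3.4), for all $\pi,\pi',\eta\in L_{22}$,

$$
\langle\eta,F(\pi)-F(\pi')\rangle=\mathrm E[aZ^\eta Z^{\pi-\pi'}].
$$

Take first $\eta=\pi-\pi'$ and then $\eta=F(\pi)-F(\pi')$. From (3.5) and the Cauchy–Schwarz inequality we get

$$
\langle\pi-\pi',F(\pi)-F(\pi')\rangle\ge m\|\pi-\pi'\|^2,\qquad
\|F(\pi)-F(\pi')\|\le M\|\pi-\pi'\| .
$$

Set $\varepsilon:=m/M^2$ and define

$$
\Gamma(\pi)(t):=p\big(\pi(t)-\varepsilon F(\pi)(t)\big).
\tag{5.6}
$$

Since $p$ is continuous and $|p(z)|\le|z|$, the map $\Gamma$ sends $L_{22}$ into $\mathcal A$. Moreover,

$$
\begin{aligned}
\|\Gamma(\pi)-\Gamma(\pi')\|^2
&\le\|\pi-\pi'-\varepsilon(F(\pi)-F(\pi'))\|^2\\
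&\le(1-2\varepsilon m+\varepsilon^2M^2)\|\pi-\pi'\|^2
=\Big(1-\frac{m^2}{M^2}\Big)\|\pi-\pi'\|^2 .
\end{aligned}
$$

By Banach's fixed point theorem there is a $\bar\pi=\Gamma(\bar\pi)\in\mathcal A$. Put $\bar Y:=Y^{\bar\pi}$, so that (5.3) holds.

At almost every $(\omega,t)$ we have $\bar\pi=p(\bar\pi-\varepsilon\Theta_{\bar Y})$. At each such point, (5.5) gives $-v^\top\Theta_{\bar Y}\le-\bar\pi^\top\Theta_{\bar Y}$ for all $v\in K$, with equality for $v=\bar\pi$. This is (5.4). ∎

We now collect the conclusions of this section.

**Proposition 5.2.** *Assume Conditions 2.1 and 4.1, and let $\mu\in\mathbb R$.*

(a) *The functional $\mathcal L(\mu;\cdot)$ has a unique minimizer $\bar\pi(\mu)$ on $\mathcal A$, the functional $\Psi(\mu;\cdot)$ has a unique minimizer $\bar Y(\mu)$ on $\mathbb Y$, and*

$$
\mathcal L(\mu;\bar\pi(\mu))=-\Psi(\mu;\bar Y(\mu))=-h(\mu)\in\mathbb R .
\tag{5.7}
$$

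*These minimizers form the only pair in $\mathcal A\times\mathbb Y$ satisfying (5.3) and (5.4).*

(b) *The optimal wealth $\bar X:=X^{\bar\pi(\mu)}$ and the optimal portfolio are given by*

$$
\bar X(t)=-\frac1{H(t)}\,\mathrm E\Big[\frac{\bar Y(\mu;T)+c_\mu}{a}\,H(T)\,\Big|\,\mathcal F_t\Big],
\tag{5.8}
$$

$$
\bar\pi(\mu;t)=[\sigma^\top(t)]^{-1}\Big[\frac{\psi(t)}{H(t)}+\bar X(t)\theta(t)\Big].
\tag{5.9}
$$

*Here $\psi$ is the a.e. unique progressively measurable process with $\int_0^T|\psi|^2\,\mathrm dt<\infty$ a.s. and $H(t)\bar X(t)=\bar X(0)+\int_0^t\psi^\top\mathrm dW$.*

*Proof.* (a) By Proposition 5.1, the sum $\mathcal L+\Psi$ is nonnegative on $\mathcal A\times\mathbb Y$ and vanishes at the pair $(\bar\pi,\bar Y)$ of Lemma 5.1. Hence $\bar\pi$ and $\bar Y$ are minimizers and (5.7) holds. It also follows that a pair consists of minimizers exactly when it satisfies (5.3) and (5.4).

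If $Y$ is any dual minimizer, then (5.3) for $(\bar\pi,Y)$ gives $Y(T)=\bar Y(T)$, so $Y=\bar Y$ by Lemma 3.1(a). If $\pi$ is any primal minimizer, then (5.3) for $(\pi,\bar Y)$ gives $Z^{\pi-\bar\pi}=0$, so $\pi=\bar\pi$ by (3.5).

(b) By (2.1), $H^2$ is at most $\exp(T\sup|\theta|^2)$ times the stochastic exponential of $-2\int\theta^\top\mathrm dW$, whose mean is at most $1$. Thus $H\theta\in L_{22}$. It follows that $H$ is the dual process with $(y,\gamma)=(1,-H\theta)$, and that $\Theta_H=0$.

By Lemma 3.1(b), $H\bar X$ is therefore a martingale, and (5.8) follows from (5.3). By Itô's formula,

$$
\mathrm d(H\bar X)=H(\sigma^\top\bar\pi-\bar X\theta)^\top\mathrm dW .
$$

The integrand of a stochastic integral is determined a.e., so $\psi=H(\sigma^\top\bar\pi-\bar X\theta)$. This is (5.9). ∎

**Remark 5.1.** Taking $\mu=0$ and $c_0=c$ in Proposition 5.2 gives [7, Proposition 5.6]; the constant $q$ appearing there is added to $\mathcal L$ and subtracted from $\Psi$. Relations (5.3) and (5.4) are the optimality relations of [7, Proposition 5.3]. The other relations listed there are built into the definitions of $X^\pi$, $\mathcal A$, and $\mathbb Y$.

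**Remark 5.2.** For fixed $\mu$ and any $\pi^0\in L_{22}$, the iterates $\pi^{n+1}:=\Gamma(\pi^n)$ are admissible and satisfy

$$
\|\pi^n-\bar\pi(\mu)\|\le(1-m^2/M^2)^{n/2}\,\|\pi^0-\bar\pi(\mu)\| .
$$

## 6. The fully constrained problem

It remains to choose $\mu$ so that $G(\bar\pi(\mu))=0$. The following is the main theorem of [7]. The perturbation of $\mu$ in the proof is taken from [7, (6.12)].

**Proposition 6.1.** *Assume Conditions 2.1, 4.1, and 4.2. For each $\mu\in\mathbb R$, the dual functional $\Psi(\mu;\cdot)$ attains its infimum $h(\mu)\in\mathbb R$ at a unique $\bar Y(\mu)\in\mathbb Y$. The function $h$ attains its minimum on $\mathbb R$. For every minimizer $\bar\mu$ of $h$, the portfolio $\bar\pi(\bar\mu)$ given by (5.8) and (5.9) is the unique solution of problem (4.1), and $\hat\vartheta=-h(\bar\mu)$.*

*Proof.* The first assertion is part of Proposition 5.2(a), which also gives

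$$
h(\mu)=\max_{\pi\in\mathcal A}\{-J(\pi)-\mu G(\pi)\}.
$$

Thus $h$ is finite and convex on $\mathbb R$, and hence continuous. By Condition 4.2, $G$ takes both a positive and a negative value on $\mathcal A$, so $h(\mu)\to\infty$ as $|\mu|\to\infty$. Therefore $h$ has a minimizer.

Let $\bar\mu$ be any minimizer, and write $\hat\pi:=\bar\pi(\bar\mu)$ and $\bar Y:=\bar Y(\bar\mu)$. By (5.3) we have $(\bar Y(T)+c_{\bar\mu})/a=-X^{\hat\pi}(T)$. Expanding the square in (5.1), we find that, for every $s\in\mathbb R$,

$$
h(\bar\mu)\le h(\bar\mu+s)\le\Psi(\bar\mu+s;\bar Y)
=h(\bar\mu)-sG(\hat\pi)+s^2\,\mathrm E\Big[\frac{c_1^2}{2a}\Big].
$$

Small values of $s$ of both signs force $G(\hat\pi)=0$. Finally, if $\pi\in\mathcal A$ and $G(\pi)=0$, then

$$
J(\pi)=\mathcal L(\bar\mu;\pi)\ge\mathcal L(\bar\mu;\hat\pi)=J(\hat\pi)=-h(\bar\mu).
$$

By Proposition 5.2(a), equality holds only for $\pi=\hat\pi$. ∎

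**Remark 6.1.** The fixed point belongs to $\mathcal A$ and its wealth starts at $x_0$ by construction. This removes the need for [7, Lemmas 5.1–5.4 and Proposition 5.5]. Those results recover the same facts, together with (5.4), from conditional Hölder estimates, a stopping argument, directional derivatives of the nonsmooth dual functional, a stochastic integral equation, and a measurable selection. The existence theorem for the dual problem and the Lagrange multiplier theorem invoked in [7] are also avoided.

A proof along the lines of [3] and [8] has three further stages even in the present model, where Lemma 3.2 would shorten the first. One proves closedness and projects in $L^2$, derives an integrated first-order condition, and converts that condition into a pointwise one. Lemma 5.1 replaces all three, because the equation $\bar\pi=\Gamma(\bar\pi)$ is already the pointwise relation (5.4).
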